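# Limits of Identification and Inference in Latent Network Models

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how slowly a point-identified network can be learned from the covariance of its outcomes. The model is $U=(I-A)^{-1}\varepsilon$, with an unknown stable nonnegative interaction matrix on $n$ units and independent homoskedastic Gaussian shocks. We construct a globally identified, well-conditioned network at which no valid confidence set based on $T$ observations shrinks faster than $T^{-1/2^{cn^2}}$. The rate $T^{-1/2^{Cn^2}}$ is attainable at every identified network, so the bound is sharp up to the constant. For networks of degree $\Delta$, both statements hold with $n\Delta$ in place of $n^2$.

We also show that, already at bounded degree, an observational equivalence class can have the topology of any compact semialgebraic set, and deciding identification is complete for the universal theory of the reals. The spectrum does not determine whether a network is identified, and every network whose eigenvalues all coincide is identified.

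## 1 Introduction

Supply relationships, financial exposures and regional spillovers are often inferred from the way outcomes move together. Such an exercise needs two guarantees. Only one network should be compatible with the population covariance matrix, and a sample of reasonable size should exclude networks far from that one. This paper measures the largest possible gap between the two.

The first guarantee has a substantial literature. In the spatial error model, the covariance determines the weights up to an orthogonal transformation, which symmetry removes (Bhattacharjee and Jensen-Butler, 2013). Equal shock variances identify an acyclic network among acyclic networks (Peters and Bühlmann, 2014). Drton, Hollering and Wu (2023) obtain generic results with cycles, and Han, Rajan and Leus (2026) recover sparse cyclic networks numerically by matching covariances.

Less is known about the second. Hayes and Levin (2024) show that identified peer effects on an observed network can be inestimable. Schulman and Srivastava (2016) exhibit identified causal effects with very large condition numbers. The closest work is Dörfler, van der Zander, Bläser and Liśkiewicz (2024). They encode polynomial equations in linear structural models with a known graph and correlated shocks, and deduce that uniqueness of the parameters is $\forall\mathbb R$-hard to decide.

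Our starting point is Vallarino (2026), who argues that an unobserved network can be recovered from cross-sectional covariances when its eigenvalues are sufficiently dispersed. That paper seeks necessary and sufficient conditions for identification, describes equivalence classes through similarity, and develops root-$T$ inference from lagged moments. We ask how much of this program is achievable in its covariance representation.

Our first contribution is the worst-case rate of inference at an identified network. It is
$$T^{-1/2^{\Theta(n\Delta)}}$$
for every degree $\Delta$ between an absolute constant and $n$ (Theorems 6.1 and 6.2). In the lower bound, the true network is fixed and well conditioned, and all its links have weight at least $c\Delta^{-3}$. The networks that the data cannot exclude are themselves globally identified. The same rate limits estimation of spectral dispersion.

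Our second contribution concerns the description of identification. No condition on the eigenvalues characterizes it (Proposition 3.3). Equivalence classes can have arbitrary topology, and no necessary and sufficient condition can be checked in polynomial time unless $\mathrm P=\exists\mathbb R$, which would imply $\mathrm P=\mathrm{NP}$ (Theorem 4.3).

Several ideas are borrowed. Encoding equations in a configuration space goes back to Mnëv (1988). Repeated squaring is the standard source of large Łojasiewicz exponents (Solernó, 1991), and our upper bound is an application of Basu and Mohammad-Nezhad (2024). The placement of scalar products inside a matrix product is modeled on the degeneration of Strassen (1987).

Two steps are, to our knowledge, new. We show that nonnegativity and equal variances can enforce arbitrary interval restrictions when the graph is unknown. We also fit order $n^2$ successive squarings into $n$ units. An encoding that spends a node on each scalar equation, as that of Dörfler et al. does, accommodates only order $n$.

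Section 2 presents the model and Section 3 studies observational equivalence. Section 4 simulates matrix equations by networks. Section 5 constructs the hard networks, Section 6 derives the rates, and Section 7 concludes.

## 2 Latent Network Model

### 2.1 Setup

The data are $T$ independent copies of
$$U=(I-A)^{-1}\varepsilon,\qquad \varepsilon\sim N(0,\sigma^2I).\tag{2.1}$$
This is the latent representation in Section 4.6 of Vallarino (2026), with the scalar interaction parameter absorbed into $A$. The law of $U$ is described by the precision matrix
$$K(A,\sigma)=\sigma^{-2}(I-A)'(I-A).$$
Primes denote transposes, and $K(A)=K(A,1)$. We write $\|\cdot\|$ for the operator norm. Positive constants $c,C$ may change between occurrences.

### 2.2 Regularity conditions

**Assumption 2.1.** The matrix $A$ belongs to the set $\mathcal N_n$ of nonnegative $n\times n$ matrices with zero diagonal and spectral radius below one. Its support and the scale $\sigma>0$ are unknown.

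The *degree* of $A$ is the largest number of nonzero entries in a row or column. A *source* is a unit whose row is zero. We call $A$ *well conditioned* if all its row and column sums are at most $1/2$. In that case $\|A\|\le1/2$, and the eigenvalues of $K(A)$ lie in $[1/4,9/4]$.

Since $A$ has trace zero, Vallarino's dispersion index is
$$D(A)=\frac1n\sum_k(\lambda_k-\bar\lambda)^2=\frac1n\operatorname{tr}A^2 .$$

### 2.3 Relation to the dynamic model

The stable process $z_{t+1}=(1-\delta)z_t+\delta Az_t+\varepsilon_t$ has long-run covariance $\delta^{-2}K(A,\sigma)^{-1}$. Model (2.1) therefore describes equilibrium outcomes, and the limit of outcomes aggregated over long periods. Our results concern data of this kind. When consecutive states are observed, a regression on the lag identifies the transition matrix.

## 3 Observational Equivalence

Equivalent networks differ by an orthogonal transformation and a scale. This section shows how nonnegativity constrains both.

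### 3.1 Definition of observational equivalence

**Definition 3.1.** The equivalence class of $A\in\mathcal N_n$ is
$$\mathcal E(A)=\{\tilde A\in\mathcal N_n:\ K(\tilde A,\tilde\sigma)=K(A)\text{ for some }\tilde\sigma>0\}.$$
The network is *identified* if $\mathcal E(A)=\{A\}$.

Identification is thus global. Competitors need not be sparse or well conditioned.

### 3.2 Orthogonal representation

**Lemma 3.2.** Suppose that $A\in\mathcal N_n$ has a zero row and a zero column, and let $\tilde A\in\mathcal E(A)$. Then $\tilde\sigma=1$ and $I-\tilde A=Q(I-A)$ for an orthogonal $Q$. Moreover, $Qe_i=e_i$ for every source $i$ of $A$.

*Proof.* Put $K=K(A)$. Entrywise, $(I-\tilde A)^{-1}=\sum_k\tilde A^k\ge I$. Hence, for all $i$ and $j$,
$$(K^{-1})_{ii}\ge\tilde\sigma^2,\qquad K_{jj}\ge\tilde\sigma^{-2}.\tag{3.1}$$
A zero row $i$ of $A$ gives $(K^{-1})_{ii}=1$, and a zero column $j$ gives $K_{jj}=1$. Thus $\tilde\sigma=1$, and $Q=(I-\tilde A)(I-A)^{-1}$ is orthogonal.

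The diagonal of $(I-\tilde A)^{-1}=(I-A)^{-1}Q'$ gives
$$\sum_k[(I-A)^{-1}]_{ik}\,Q_{ik}\ge1.\tag{3.2}$$
For a source this says $Q_{ii}\ge1$, so $Qe_i=e_i$. ∎

### 3.3 The role of the spectrum

**Proposition 3.3.** Let $A\in\mathcal N_n$.

(a) If all eigenvalues of $A$ coincide, then $A$ is identified.

(b) The network $\begin{pmatrix}A&I\\0&0\end{pmatrix}\oplus0$ on $2n+1$ units is identified.

*Proof.* (a) The eigenvalues are zero, so the nonnegative matrix $A$ has no cycles. Relabel the units to make it strictly lower triangular. Lemma 3.2 applies. If $Qe_k=e_k$ for all $k<i$, then (3.2) reads $Q_{ii}\ge1$. By induction, $Q=I$.

(b) The matrix $Q$ fixes the coordinate vectors of the $n+1$ added units. If $s$ is the source attached to unit $j$, then $\tilde Ae_s=e_s-Q(e_s-e_j)=Qe_j$, so $Qe_j\ge0$. A nonnegative orthogonal matrix is a permutation matrix. Since $I-\tilde A$ has positive diagonal, the permutation is the identity. ∎

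The directed triangle with weights $1/2$ is a normal matrix, so it is equivalent to its transpose. Adding four isolated units gives an unidentified network with the same spectrum as the identified network in (b). No function of the spectrum can therefore decide identification.

### 3.4 Interval restrictions

Let $\underline X\le\overline X$ be real $r\times r$ matrices with zero diagonals. Suppose that the entrywise maximum of $|\underline X|$ and $|\overline X|$ has row and column sums at most $1/8$. For $\underline X\le X\le\overline X$, put
$$H_+=\tfrac14(X-\underline X),\qquad H_-=\tfrac14(\overline X-X),\qquad E_\pm=\tfrac12(\underline X+\overline X)^\pm,$$
where the superscripts denote entrywise positive and negative parts. Define
$$\mathcal A(X)=\begin{pmatrix}
H_++E_+&H_++E_+&H_-+E_-&H_-+E_-&\frac14I\\
H_+&H_+&H_-&H_-&0\\
H_-+E_-&H_-+E_-&H_++E_+&H_++E_+&\frac14I\\
H_-&H_-&H_+&H_+&0\\
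0&0&0&0&0\end{pmatrix}\oplus0,\tag{3.3}$$
with one or more isolated units in the last summand.

This matrix is nonnegative and has zero diagonal. It is well conditioned because $2(H_++H_-)+E_++E_-=\max(|\underline X|,|\overline X|)$.

**Proposition 3.4 (Interval restrictions).**
$$\mathcal E(\mathcal A(X))=\{\mathcal A(\tilde X):\ \underline X\le\tilde X\le\overline X,\ \ (I-\tilde X)'(I-\tilde X)=(I-X)'(I-X)\}.$$

*Proof.* Let $W=\frac12(I,I,-I,-I,0,0)'$, so that $W'W=I$. From (3.3),
$$\mathcal A(X)=A_*+WXW',\qquad W'A_*=0,\tag{3.4}$$
where $A_*$ is the value of formula (3.3) at $X=0$. Put $L_*=I-WW'-A_*$. Then $I-\mathcal A(X)=W(I-X)W'+L_*$ and $W'L_*=0$. Consequently
$$K(\mathcal A(X))=W(I-X)'(I-X)W'+L_*'L_*.\tag{3.5}$$
This proves the inclusion $\supseteq$.

Conversely, let $\tilde A\in\mathcal E(\mathcal A(X))$ and take $Q$ from Lemma 3.2. Fix an index in $\{1,\dots,r\}$, and let $v_1,\dots,v_5$ be its coordinate vectors in the five groups. The matrix $Q$ fixes $v_5$ and the isolated units.

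The first two block columns of (3.3) agree, so
$$Q(v_1-v_2)=(I-\tilde A)(v_1-v_2).$$
The right side has $v_1$-coordinate at least $1$ and $v_2$-coordinate at most $-1$. Its squared length is $2$, so it equals $v_1-v_2$. In the same way, $Q$ fixes $v_3-v_4$.

Next, $g=Q(v_1+v_3)=4\tilde Av_5$ is nonnegative. Since $Q$ preserves inner products,
$$g'(v_1-v_2)=g'(v_3-v_4)=1.$$
Thus $g'v_1\ge1$ and $g'v_3\ge1$. Its squared length is $2$, so $g=v_1+v_3$.

The fixed vectors span the orthogonal complement of the columns of $W$. Hence $Q=I+W(R-I)W'$ for an orthogonal $R$. It follows that $\tilde A=A_*+W\tilde XW'$ with $I-\tilde X=R(I-X)$. Nonnegativity of the second block row of $\tilde A$ gives $\underline X\le\tilde X\le\overline X$. ∎

## 4 Identification

We now realize the solutions of a system of matrix equations as an equivalence class. A $b\times b$ unknown will cost only $O(b)$ units.

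### 4.1 Matrix systems

**Definition 4.1.** A *matrix system* of order $b$ and height $h\in\mathbb N$ has unknown $b\times b$ matrices $M_1,\dots,M_q$. Each entry is confined to a given closed interval in $[-h,h]$. The equations have the forms
$$M_i+M_j=M_k\quad(i,j,k\text{ distinct}),\qquad M_i'M_j=M_k.$$
Each unknown appears in at most $h$ equations.

One-point intervals supply constant matrices. Auxiliary unknowns then supply copies, transposes, differences and ordinary products. We can therefore confine the entries of any expression of bounded length to intervals, using a bounded number of extra unknowns that are determined by the original ones.

### 4.2 Simulation by networks

**Theorem 4.2 (Simulation).** Consider a matrix system with nonempty solution set $\mathcal S$. Let $\xi$ be one entry of one unknown, and let $\underline\xi$ be the left endpoint of its interval. For every $n\ge Cqb$ there is a continuous injection $M\mapsto A(M)$ from $\mathcal S$ to $\mathcal N_n$ with the following properties. The constants depend only on $h$.

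(a) $\mathcal E(A(M))=A(\mathcal S)$ for every $M\in\mathcal S$.

(b) $A(M)$ is well conditioned, has degree at most $Cb$, and satisfies $\operatorname{tr}A(M)^2\ge cq$. If $M$ and all endpoints are integral, every positive entry of $A(M)$ is at least $cb^{-3}$.

(c) A fixed entry of $A(M)$ equals $\alpha(\xi-\underline\xi)$, and $\operatorname{tr}A(M)^2=\beta_0+\beta\xi$. Here $\alpha\ge cb^{-2}$, $\beta\ge cb^{-4}$ and $\beta_0$ do not depend on $M$.

(d) Suppose that a second solvable system of height $h$ has the same equations, and endpoints within $\eta$ of the first. Then $\alpha$, $\beta$ and the position in (c) are unchanged. The constant $\beta_0$ changes by at most $Cn\eta$, and the precision matrix changes by at most $C\eta$ in operator norm.

*Proof.* **Step 1: registers.** A *register* is a matrix
$$G=\begin{pmatrix}M&N\\-I&P\end{pmatrix}$$
with three $b\times b$ slots $M,N,P$ whose entries lie in $[-h,h]$. The equation $M'N=P$ holds exactly when $G'G$ is block diagonal.

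Give each unknown a home register, in which it occupies slot $M$ with its own intervals and $N=P=0$. Give each product equation a further register. The system is then equivalent to $M'N=P$ in every register, together with two kinds of linear relations:

- each slot of a product register equals the corresponding home slot;
- each addition holds among three home slots.

Every relation involves at most three slots, in distinct registers. Every register enters at most $3h$ relations.

**Step 2: orthogonal completion.** Put $k=8bh$ and $\gamma=2k/(k^2+1)$, so that $\|\gamma G\|\le1/2$. To each register attach a $4b\times4b$ matrix
$$\begin{pmatrix}\gamma G&S_1\\S_2'&V\end{pmatrix}.\tag{4.1}$$
Require $S_1$ and $S_2$ to be lower triangular with diagonal entries in $[0,2]$. Require the lower left $b\times b$ block of $S_2$ to vanish. Confine the remaining entries of $S_1,S_2,V$ to $[-2,2]$.

If (4.1) is orthogonal, then
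$$S_1S_1'=I-\gamma^2GG',\qquad S_2S_2'=I-\gamma^2G'G,\qquad V=-\gamma S_2^{-1}G'S_1 .$$
Thus $S_1$ and $S_2$ are Cholesky factors, and the completion is a uniquely determined continuous function of $G$. The diagonal entries of these factors lie in $[\sqrt3/2,1]$.

Conversely, these formulas give an orthogonal matrix. The only identity that is not immediate is
$$S_1'S_1+V'V=S_1'(I-\gamma^2GG')^{-1}S_1=I.$$
The required block of $S_2$ vanishes exactly when $G'G$ is block diagonal, that is, when $M'N=P$.

Let $R$ be the direct sum of the matrices (4.1). Its order is $d\le Cqb$. Apart from orthogonality and the linear relations, every requirement on $R$ confines one entry to an interval.

**Step 3: linear relations.** Consider entry $(a,a^*)$ of a relation. Let $f\in\mathbb R^d$ be the sum of the coordinate vectors for row $a$ of its slots, with the signs of the relation. Let $g$ be the sum of the coordinate vectors for column $a^*$ of its slots. The slots lie in distinct diagonal blocks of $R$, so this entry of the relation says $f'Rg=0$. Each relation uses $b$ vectors $f$ and $b$ vectors $g$.

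Form a matrix $F$ whose rows are the $d$ coordinate vectors, together with all sign patterns on the support of each such $f$ and $g$. Summing over sign patterns cancels the cross terms, so $F'F$ is diagonal with bounded integer entries. Append copies of coordinate vectors until
$$F'F=\nu I,\qquad \nu\le C.$$
Then $F$ has $p\le\nu d$ rows.

Put $Y=FRF'$. Each requirement above confines an entry of $Y$ to an interval. Confine any other entry to $[-4,4]$ if its two rows of $F$ meet a common block of $R$, and to $\{0\}$ otherwise. These extra restrictions hold automatically, since $|Y_{ij}|\le3$.

In each row and column, at most $12\nu b$ intervals differ from $\{0\}$. Solutions of the system correspond bijectively to orthogonal $R$ for which $FRF'$ respects the intervals.

We will use the identity
$$\{FRF':R\text{ orthogonal}\}=\{Y:\ YY'=Y'Y=\nu FF'\}.\tag{4.2}$$
The inclusion $\subseteq$ is direct. For a matrix on the right, both $Y$ and $Y'$ have the same range as $F$. Hence $Y=FRF'$ for some $R$, and $\nu FRR'F'=\nu FF'$ gives $RR'=I$.

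**Step 4: a signed interaction matrix.** Put $\theta=1/(500\nu b)$ and
$$Z=\theta\begin{pmatrix}0&Y\\-Y'&0\end{pmatrix}.$$
Give its entries the intervals induced by those of $Y$, with the diagonal blocks fixed at zero. Then
$$(I-Z)'(I-Z)=K_0:=I+\theta^2\nu\,(FF'\oplus FF').$$

Conversely, suppose that $\tilde Z=\theta\begin{pmatrix}0&Y_1\\Y_2&0\end{pmatrix}$ respects the intervals and $(I-\tilde Z)'(I-\tilde Z)=K_0$. The off-diagonal blocks give $Y_2=-Y_1'$. The diagonal blocks and (4.2) then show that $\tilde Z$ comes from a solution.

Choose the position $(i,j)$ in the upper right block of $Z$ that stores the home entry $\xi$, so that $Z_{ij}=\theta\gamma\xi$. Set
$$X=\begin{pmatrix}Z&y\\ \theta e_i'&0\end{pmatrix},\qquad y=-\theta(I-Z)e_j.$$
Fix the last row by one-point intervals. Give $y$ the intervals induced by column $j$ of $Z$.

The first $2p$ rows of $I-X$ form the matrix $(I-Z)\,(I,\ \theta e_j)$. Therefore $(I-X)'(I-X)$ depends neither on the solution nor on the intervals.

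Suppose that $\tilde X$ respects the intervals and $(I-\tilde X)'(I-\tilde X)=(I-X)'(I-X)$. Subtracting the contribution of the common last row gives
$$(I-\tilde Z)'(I-\tilde Z)=K_0,\qquad (I-\tilde Z)'\tilde y=-\theta K_0e_j.$$
Hence $\tilde Z$ comes from a solution and $\tilde y=-\theta(I-\tilde Z)e_j$.

**Step 5: the network.** Each row and column of $X$ has at most $13\nu b$ intervals other than $\{0\}$, all contained in $[-4\theta,4\theta]$. Proposition 3.4 therefore applies to $A(M)=\mathcal A(X)$, padded to $n$ units. It gives (a), the conditioning and the degree bound. The map is continuous, and it is injective because $M$ can be read from $X$.

Each entry of each block $V$ is at distance at least $1$ from its endpoints. It thus produces two reciprocal links of weight at least $\theta/4$ in the second group of (3.3). There are at least $4qb^2$ such entries, so $\operatorname{tr}A(M)^2\ge cq$.

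Suppose that the solution and endpoints are integral. The distance from an entry of $Y$ to either of its endpoints is then zero or at least $\gamma$. The same holds for the absolute value of the sum of its endpoints. Every positive entry of (3.3) is therefore at least $\theta^2\gamma/4$. This proves (b).

For (c), we have $(H_+)_{ij}=\theta\gamma(\xi-\underline\xi)/4$. By (3.4),
$$\operatorname{tr}A(M)^2=\operatorname{tr}A_*^2+\operatorname{tr}X^2=\operatorname{tr}A_*^2-2\theta^2\nu^2d+2\theta^3\gamma\,\xi .$$

For (d), the endpoints enter this formula and (3.5) only through $A_*$. Moving them changes $O(b)$ entries in each row and column of $A_*$, each by $O(\theta\eta)$. So $A_*$ changes by $O(\eta)$ in operator norm. Since $A_*=(I-WW')A(M)$ has norm at most $1/2$, both bounds follow. ∎

### 4.3 Implications

**Theorem 4.3 (Universality).** There is an absolute constant $\Delta_0$ with the following properties.

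(a) Every nonempty compact semialgebraic set is homeomorphic to $\mathcal E(A)$ for a well-conditioned network of degree at most $\Delta_0$.

(b) Deciding whether a rational network is identified is $\forall\mathbb R$-complete, even among such networks.

*Proof.* (a) The set is homeomorphic to a finite simplicial complex (Bochnak, Coste and Roy, 1998, Theorem 9.2.1). Such a complex is the set of $x\in[0,1]^k$ with $\sum x_i=1$ and $\prod_{i\in J}x_i=0$ for every non-face $J$. Introduce unknowns for partial sums and partial products, and use copies to bound the number of appearances. This gives a system of order one and bounded height. The injection of Theorem 4.2 is a homeomorphism onto its image because its domain is compact.

(b) Non-identification is an existential polynomial statement. Indeed, a nonnegative $\tilde A$ has spectral radius below one exactly when $\tilde Av<v$ for some $v>0$.

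For hardness, it is $\exists\mathbb R$-complete to decide whether equations of the forms $x=1$, $x+y=z$ and $xy=1$ have a solution with all variables in $[1/2,2]$ (Abrahamsen, Adamaszek and Miltzow, 2018). As in Dörfler et al. (2024), we plant an extra solution. Add a variable $t$ with $t^2=t$, replace the constant $1$ by $t$, and replace the ranges by $t/2\le x\le2t$. The solutions are now zero and the original solutions with $t=1$.

Write this as a system of order one and bounded height, using no nonzero constants. At the zero solution, the blocks (4.1) are rational because $\gamma$ and $\sqrt{1-\gamma^2}$ are rational. Thus $A(0)$ is rational and computable in polynomial time. It is identified exactly when the original equations have no solution. ∎

## 5 High-Dimensional Case

A chain of squarings turns $\tau$ into a very small number that vanishes only when $\tau$ does. This section obtains the effect of order $b^2$ squarings from a bounded number of $b\times b$ unknowns.

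### 5.1 Many squarings in one matrix product

**Lemma 5.1.** For every integer $\ell\ge1$ there is a matrix system of order $3\ell+1$, with integer endpoints, bounded height and a bounded number of unknowns. It has two distinguished entries $t_1,t_{\ell+1}\in[0,1]$ such that:

(a) for each $\tau\in[0,1/2]$ there is a solution, continuous in $\tau$, with $t_1=\tau$ and $t_{\ell+1}=\tau^{(2^\ell+1)^\ell}$;

(b) exactly one solution has $t_{\ell+1}=0$, and this solution is integral and has $t_1=0$.

*Proof.* Use scalars $t_1,\dots,t_{\ell+1}\in[0,1]$ and arrays $x,y,w$ indexed by $1\le s\le\ell$ and $0\le u\le\ell$, with $w(s,u)=t_s$. Extend the arrays by zero outside this range. Write $x^+(s,u)=x(s,u+1)$ and
$$(x*y)(s,u)=\sum_{j\in\mathbb Z}x(s+j,u+j)\,y(s-j,u+j).$$
Every term with $j\ne0$ has a factor from the later row $s+|j|$. For $1\le s\le\ell$, impose
$$0\le x(s,u),\,y(s,u)\le t_s,\tag{5.1}$$
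$$x(s,0)=y(s,0)=t_s^2,\qquad x(s,\ell)=t_{s+1},\tag{5.2}$$
and, for $0\le u<\ell$,
$$(x*y)(s,u)\le2(x^+*w)(s,u),\qquad (x*y)(s,u)\le2(w*y^+)(s,u).\tag{5.3}$$

*Existence.* Take $t_1=\tau$, $t_{s+1}=t_s^{2^\ell+1}$ and
$$x(s,u)=y(s,u)=t_s^{2^u+1}.$$
Conditions (5.1) and (5.2) hold. In each of the three convolutions in (5.3), the term $j=0$ equals $t_s^{2^{u+1}+2}$. The other terms of $x*y$ sum to at most
$$2\sum_{s<s'\le\ell}t_{s'}^2\le4t_{s+1}^2=4t_s^{2^{\ell+1}+2}\le t_s^{2^\ell+2}\le t_s^{2^{u+1}+2}.$$
All terms are nonnegative, so (5.3) holds.

*Uniqueness at zero.* Consider any solution with $t_{s+1}=\dots=t_{\ell+1}=0$. By (5.1), all rows after $s$ vanish. In row $s$, only the terms with $j=0$ survive, and (5.3) becomes
$$x(s,u)\,y(s,u)\le2t_s\min\{x(s,u+1),\,y(s,u+1)\}.$$
If $t_s>0$, then $x(s,0)$ and $y(s,0)$ are positive. The inequality carries positivity from $u$ to $u+1$, so $t_{s+1}=x(s,\ell)>0$, a contradiction. Hence $t_s=0$. By downward induction, $t_{\ell+1}=0$ forces all the scalars and arrays to vanish.

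*Matrix form.* Index rows and columns by $-\ell,\dots,2\ell$. Let $\mathsf Lx$ carry $x(s,u)$ in position $(u-s,u)$. Let $\mathsf Ry$ carry $y(s,u)$ in position $(u,u+s)$. Let $\Lambda$ carry $t_s$ in position $(s,s)$. All other entries are fixed at zero. The five basic unknowns are $\mathsf Lx,\mathsf Lw,\mathsf Ry,\mathsf Rw,\Lambda$. We have
$$(x*y)(s,u)=[\mathsf Lx\;\mathsf Ry]_{u-s,\,u+s}.$$

Let $J$ be the shift matrix with $J_{i,i+1}=1$. Condition (5.3) restricts the signs of specified entries of
$$2J(\mathsf Lx)J'\,\mathsf Rw-\mathsf Lx\,\mathsf Ry\qquad\text{and}\qquad 2\,\mathsf Lw\,J(\mathsf Ry)J'-\mathsf Lx\,\mathsf Ry.$$
Condition (5.1) restricts the signs of $\mathsf Lx$, $\mathsf Ry$, $\mathsf Lw-\mathsf Lx$ and $\mathsf Rw-\mathsf Ry$. Constancy of $w$ in $u$ sets specified entries of $J(\mathsf Lw)J'-\mathsf Lw$ and $J(\mathsf Rw)J'-\mathsf Rw$ to zero.

For fixed $u$, an array occupies one column in the layout $\mathsf L$ and one row in the layout $\mathsf R$. Thus (5.2), and $w(s,0)=t_s$ in both layouts, amount to five comparisons of a row or column with a rearrangement of $\Lambda\mathbf 1$ or $\Lambda^2\mathbf 1$. Multiplication by constant zero-one matrices performs the extraction and rearrangement.

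This is a bounded number of expressions of bounded length. At the exhibited solutions $\sum_s t_s\le1$, so all intermediate entries lie in $[-2,2]$. We confine the auxiliary unknowns to that interval. When the basic unknowns vanish, the auxiliary ones are determined and integral. ∎

### 5.2 Nearly equivalent identified networks

**Theorem 5.2 (Nearly equivalent networks).** There are absolute constants $c,C>0$ such that the following holds whenever $C\le\Delta\le n$. There exist $\kappa\ge2^{cn\Delta}$ and a continuous family $A_\tau\in\mathcal N_n$, $0\le\tau\le1/2$, of identified, well-conditioned networks of degree at most $\Delta$, such that:

(a) every link of $A_0$ has weight at least $c\Delta^{-3}$, and $D(A_0)\ge c/\Delta$;

(b) a fixed entry of $A_\tau$ equals $\alpha\tau$, where $\alpha\ge c\Delta^{-2}$;

(c) $D(A_\tau)-D(A_0)\ge c\,n^{-1}\Delta^{-4}\tau$;

(d) $\|K(A_\tau)-K(A_0)\|_F\le\tau^\kappa/8$.

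*Proof.* Chain $m$ copies of the system in Lemma 5.1, equating the entry $t_{\ell+1}$ of each copy to the entry $t_1$ of the next. Each of these equalities is an expression of bounded length. The chained system has a solution $M^\tau$ whose first scalar is $\xi=\tau$ and whose last scalar is
$$\eta_\tau=\tau^{2\kappa},\qquad 2\kappa=(2^\ell+1)^{m\ell}.$$

Define a system $\mathcal S_\tau$ by confining the last scalar to $\{\eta_\tau\}$ and adding, for each unknown $M_i$, the product equation
$$(\eta_\tau I)'M_i=\eta_\tau M_i^\tau.\tag{5.4}$$
The two constant matrices in (5.4) are new unknowns with one-point intervals.

For $\tau>0$, equations (5.4) make the solution unique. For $\tau=0$ they are vacuous, and uniqueness follows from Lemma 5.1(b), applied from the last copy to the first. The systems $\mathcal S_\tau$ all have the same equations. Their endpoints are within $O(\eta_\tau)$ of those of $\mathcal S_0$.

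Theorem 4.2 turns them into identified networks $A_\tau$, continuous in $\tau$. For an absolute constant $C_1$, these networks need at most $C_1m\ell$ units and have degree at most $C_1\ell$. Choose
$$\ell=\lfloor\Delta/C_1\rfloor,\qquad m=\lfloor n/(C_1\ell)\rfloor.$$
Then $m\ell^2\ge n\Delta/(4C_1^2)$. For $C$ large enough, this gives $\kappa\ge2^{cn\Delta}$.

Parts (a) and (b) follow from Theorem 4.2(b) and (c). Parts (c) and (d) of that theorem give
$$\operatorname{tr}A_\tau^2-\operatorname{tr}A_0^2\ge c\Delta^{-4}\tau-O(n\eta_\tau),\qquad \|K(A_\tau)-K(A_0)\|_F=O(\sqrt n\,\eta_\tau).$$
Finally, $\eta_\tau\le2^{-\kappa}\tau^\kappa$. Once $n$ exceeds an absolute constant, the factor $2^{-\kappa}$ absorbs the polynomial factors in $n$. This proves (c) and (d). ∎

## 6 Estimation and Testing

This section converts Theorem 5.2 into statistical lower bounds and shows that its exponent has the largest possible order.

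### 6.1 Lower bounds

**Theorem 6.1 (Slowest rate).** Take the family of Theorem 5.2 with $\sigma=1$, and put
$$\tau_T=\min\{1/2,\ T^{-1/(2\kappa)}\}.$$

(a) Every test of $A_0$ against $A_{\tau_T}$ has error probabilities summing to at least $3/4$.

(b) Suppose that a confidence set has coverage at least $0.9$ at each $A_\tau$. Under $A_0$, its Frobenius diameter is at least $c\Delta^{-2}\tau_T$ with probability at least $1/2$.

(c) Every estimator of $D(A)$ has error at least $cn^{-1}\Delta^{-4}\tau_T$ with probability at least $3/8$ under one of $A_0$ and $A_{\tau_T}$.

*Proof.* Let $\mu_1,\dots,\mu_n$ be the eigenvalues of
$$K(A_0)^{-1/2}\,[K(A_\tau)-K(A_0)]\,K(A_0)^{-1/2}.$$
Since $\|K(A_0)^{-1}\|\le4$, we have $\sum\mu_i^2\le\tau^{2\kappa}/4$. In particular, $|\mu_i|\le1/2$. The Kullback–Leibler divergence between the two samples is
$$\frac T2\sum_i\{\mu_i-\log(1+\mu_i)\}\le\frac T2\sum_i\mu_i^2\le\frac{T\tau^{2\kappa}}8.$$
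By Pinsker's inequality, the total variation distance at $\tau=\tau_T$ is at most $1/4$. This proves (a).

Under $A_0$, the confidence set contains both $A_0$ and $A_{\tau_T}$ with probability at least $1-0.1-0.35$. Theorem 5.2(b) then gives (b).

An estimator of $D(A)$ defines a test by selecting the nearer of the two values. So (c) follows from (a) and Theorem 5.2(c). ∎

### 6.2 Matching upper bound

We use the following case of Theorem 1 of Basu and Mohammad-Nezhad (2024). Let $\mathcal B\subset\mathbb R^k$ be a compact set defined by finitely many polynomial inequalities of degree at most $d$, where $d\ge2$. Let $f$ and $g$ be polynomials of degree at most $d$ such that $f=0$ implies $g=0$ on $\mathcal B$. Then $|g|^N\le C'|f|$ on $\mathcal B$ for some constant $C'$ and some $N\le(8d)^{2(k+7)}$.

Let $\hat\Sigma=T^{-1}\sum_tU_tU_t'$, and write $\tilde L=(I-\tilde A)/\tilde\sigma$. Define $\mathcal C_T$ as the set of $\tilde A\in\mathcal N_n$ of degree at most $\Delta$ such that, for some $\tilde\sigma>0$,
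$$\|\tilde L\hat\Sigma\tilde L'-I\|_F^2\le10\,n(n+1)/T.\tag{6.1}$$

**Theorem 6.2 (Attainable rate).** The set $\mathcal C_T$ has coverage at least $0.9$ at every network of degree at most $\Delta$. If that network is identified, then as $T\to\infty$,
$$\operatorname{diam}\mathcal C_T=O_p\big(T^{-1/(2\bar\kappa)}\big),\qquad\bar\kappa=2^{10(n\Delta+8)}.$$

*Proof.* At the true parameter, the left side of (6.1) has mean $n(n+1)/T$. Markov's inequality gives the coverage.

Let $A$ be identified and normalize $\sigma=1$. Write $L=I-A$, $K=L'L$ and $\tilde K=\tilde L'\tilde L$.

We first show that $\tilde K\to K$ implies $\tilde L\to L$. The inequalities (3.1), applied to $\tilde K$, keep $\tilde\sigma$ away from zero and infinity. The same is then true of the singular values of $I-\tilde A$. By the Perron–Frobenius theorem, one minus the spectral radius of $\tilde A$ is an eigenvalue of $I-\tilde A$, so it stays away from zero. Every limit point of $\tilde A$ therefore lies in $\mathcal E(A)=\{A\}$, and $\tilde\sigma\to1$.

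Near $L$, the support of $\tilde A$ contains that of $A$. Fix one of the finitely many such supports of degree at most $\Delta$. The matrix $\tilde L$ is described by at most $n\Delta+1$ coordinates, namely its common diagonal entry and its entries on the support.

Let $\mathcal B$ consist of these matrices that have nonpositive off-diagonal entries and lie in a small closed Frobenius ball around $L$. If the radius is small enough, each corresponds to a member of $\mathcal N_n$. Put
$$f=\|\tilde L'\tilde L-K\|_F^2,\qquad g=\|\tilde L-L\|_F^2.$$
By identification, $f$ vanishes on $\mathcal B$ only at $L$. The quoted inequality with $d=4$ gives
$$\|\tilde A-A\|_F\le C_A\|\tilde K-K\|_F^{1/\bar\kappa}\tag{6.2}$$
whenever $\tilde A$ has degree at most $\Delta$ and $\tilde K$ is sufficiently close to $K$.

The symmetric matrices $\tilde L\hat\Sigma\tilde L'$ and $\hat\Sigma^{1/2}\tilde K\hat\Sigma^{1/2}$ have the same eigenvalues. So (6.1) gives $\|\tilde K-\hat\Sigma^{-1}\|_F=O_p(T^{-1/2})$, uniformly over $\mathcal C_T$. Also $\hat\Sigma^{-1}-K=O_p(T^{-1/2})$. Inequality (6.2) completes the proof. ∎

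### 6.3 Discussion

The two theorems concern the same quantity: the rate at which a valid confidence set shrinks at a fixed identified network. Its worst value is $T^{-1/2^{\Theta(n\Delta)}}$. Without a degree restriction it is $T^{-1/2^{\Theta(n^2)}}$.

It is easy to weaken identification by moving the true network toward an unidentified one as $T$ grows. Here the true network $A_0$ does not move. At bounded degree, its link weights, condition number and spectral dispersion are all of constant order. Even so, $\tau_T=1/2$ for all $T\le4^\kappa$. Excluding one particular absent link of constant weight therefore takes at least $2^{2^{cn}}$ observations.

These are worst-case results. The networks are specially constructed and have a repeated zero eigenvalue, and we make no claim about randomly drawn networks.

## 7 Conclusion

In the covariance representation of a latent network, identification guarantees a positive polynomial rate of inference. The exponent can be exponentially small in the number of links, and this is the worst that can happen. The equivalence classes admit no topological restriction beyond being compact and semialgebraic, and the spectrum does not reveal when they are singletons.

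A theory with root-$T$ inference from covariances must therefore assume more than identification, sparsity, stability and a large dispersion index. Natural additions are a rank condition on the covariance map, observed dynamics, or external instruments. It remains open to find the exponent for typical identified networks on a given support.
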